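# Step-Size Stability Can Reverse on Convex Problems: Counterexamples and a Sharp Exponent for the Polyak Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

At any given point, the stability index of Schaipp, Gower and Taylor (2026) is no larger for SPS or NGN than for SGD. We show that this ordering can reverse along trajectories. We consider constant step sizes $\alpha$ and coercive finite sums of non-negative convex losses that grow at most like $\|x\|^r$. For every $r>3$, we construct a problem in the plane on which the averaged iterate of SGD has bounded expected error for every $\alpha$, while SPS and NGN diverge almost surely for every $\alpha$ and every starting point. For $r\le3$ they cannot diverge. For $2<r<3$, the expected error of their averaged iterate is $O(\alpha^{1/(3-r)})$ as $\alpha\to\infty$, uniformly in the horizon. For SPS this exponent is optimal: every smaller one is exceeded on a fixed problem, on which the error of SGD is $O(\alpha^5)$.

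## 1 Introduction

A main appeal of Polyak-type methods is that they tolerate a step size that is too large. Schaipp, Gower and Taylor (2026), henceforth SGT, explain this through a one-step quantity, the *stability index* $\delta_t$. They prove that the stochastic Polyak step size (SPS) and the non-negative Gauss-Newton step (NGN) have an index no larger than that of SGD, and that this index saturates as the step size grows. From this they conclude that both methods are always at least as stable as SGD.

As SGT point out, the comparison places the methods at the same iterate. Their suboptimality bound, however, evaluates each index along the method's own trajectory. Can the comparison be extended to trajectories, perhaps up to a constant or a power of the step size? We show that it cannot, even for differentiable convex losses in two dimensions with exact lower bounds. None of this contradicts the inequalities that SGT prove.

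**Summary and contributions.** All results concern constant step sizes and coercive finite sums of non-negative convex losses of growth $r$, as defined below.

- **The ordering can reverse at all step sizes at once.** For each $r>3$, there is one problem on which the expected index of SGD stays below $C\alpha(1+\alpha)^{2r-2}$. On the same problem, the loss and the expected index of SPS and NGN tend to infinity, for every $\alpha>0$ and every starting point (Theorems 4.1 and 4.2).
- **The sensitivity exponent of SPS is $1/(3-r)$.** For $2<r<3$, this exponent bounds the error of SPS and NGN at large $\alpha$, and for SPS it cannot be lowered (Theorems 3.2 and 4.3). The same holds for the time-averaged index, which can therefore grow faster than linearly in $\alpha$. At $r=3$ the error is still finite.
- **The index does not rank models by stability.** The stochastic proximal point method (SPP) has error $O(\alpha^{r/2})$ for every $r$. A "leaky" truncated model has an index at least as large as that of SPS, yet has finite error for every $r$ (Propositions 4.4 and 4.5).

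**Limitations.** Our examples are artificial and repeat one loss many times. We do not claim that SGD is better in the worst case, since it can diverge for every $r>2$. The lower bound for $r<3$ is proved for SPS only, from one starting point and at a horizon polynomial in $\alpha$. Its analogue for NGN remains open.

**Setup and background.** We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$. Each $f_i$ is convex and non-negative, and $f$ is coercive, so that $f(x)\ge c\|x\|-C$. The problem has *growth $r$* if $f_i(x)\le C(1+\|x\|^r)$ for all $i$ and $x$.

In step $t$ we draw $i_t$ uniformly and independently, and take $g_t\in\partial f_{i_t}(x_t)$. With $f_t=f_{i_t}(x_t)$, the update is $x_{t+1}=x_t-\tau_tg_t$, where

$$\tau_t^{\rm SGD}=\alpha,\qquad \tau_t^{\rm SPS}=\min\Big\{\alpha,\frac{f_t}{\|g_t\|^2}\Big\},\qquad \tau_t^{\rm NGN}=\Big(\frac1\alpha+\frac{\|g_t\|^2}{2f_t}\Big)^{-1}.$$

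We set $\tau_t=\alpha$ if $g_t=0$. Other constant lower bounds for SPS are covered by shifting $f_i$. Both SPS and NGN satisfy

$$\tfrac12\min\{\alpha,f_t/\|g_t\|^2\}\le\tau_t\le\min\{\alpha,2f_t/\|g_t\|^2\}.\tag{1}$$

The stability indices are (SGT, Section 4)

$$\delta_t^{\rm SGD}=\tfrac\alpha2\|g_t\|^2,\qquad\delta_t^{\rm SPS}=\tau_t\big(1-\tfrac{\tau_t}{2\alpha}\big)\|g_t\|^2,\qquad\delta_t^{\rm NGN}=\tfrac{\tau_t}2\|g_t\|^2.$$

The last two lie between $\frac{\tau_t}2\|g_t\|^2$ and $f_t$.

Let $x_\star$ be a minimizer, $f_\star=f(x_\star)$, $D=\|x_1-x_\star\|$, $\Delta_t=\mathbb E[\delta_t]$ and $\bar x_T=\frac1T\sum_{t\le T}x_t$. For SGD and SPS, Theorem 3.3 of SGT gives

$$\mathbb E f(\bar x_T)-f_\star\le\frac{D^2}{2\alpha T}+\frac1T\sum_{t=1}^T\Delta_t.\tag{2}$$

For a fixed problem and starting point, we measure sensitivity by

$$S(\alpha):=\sup_{T\ge1}\ \mathbb Ef(\bar x_T)-f_\star .$$

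**Notation.** We write $z_\pm=\max\{\pm z,0\}$ and $F=\max_if_i(x_\star)$. Positive constants $c,C$ may change from line to line. They may depend on the problem and on a bound for $\|x_1\|$. They never depend on $t$, and depend on $\alpha$ only where we say so.

## 2 Related Work

**Model-based stochastic optimization.** The framework is due to Asi and Duchi (2019a) and Davis and Drusvyatskiy (2019). Asi and Duchi show that SGD can diverge on $x^4$, and that SPP has bounded iterates for square-summable step sizes.

The closest result to ours is Theorem 1 of Asi and Duchi (2019b). If the second moment of the subgradients grows like the $p$-th power of the distance to the solutions, and a moment condition holds at the solutions, then truncated models have almost surely bounded iterates for $\alpha_t=\alpha t^{-\beta}$ with $\frac{p+2}{p+4}<\beta<1$. That theorem excludes constant step sizes and does not quantify the dependence on $\alpha$.

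**The issue of learning-rate tuning.** Without interpolation, the known error terms for SPS are of order $\alpha$ for smooth losses (Loizou et al., 2021) and $\sqrt\alpha$ for Lipschitz losses (Orabona and D'Orazio, 2025). Orvieto and Xiao (2024) analyze NGN on smooth losses. These classes have growth at most two. Our exponent continues the linear one beyond $r=2$.

**Negative results for the Polyak step size.** Orvieto et al. (2022) show that SPS is biased. Orabona and D'Orazio (2025) show that the minimizer can be an unstable fixed point and that the iterates can cycle. These results concern a non-vanishing error. In our example the loss tends to infinity on a problem that SGD handles at every step size.

## 3 Theoretical Analysis

### 3.1 At Most Cubic Growth

In this subsection we translate so that $x_\star=0$. We start with an estimate for one step.

**Lemma 3.1.** *Let the problem have growth $r\ge2$, let $g\in\partial f_i(x)$, $K=\|g\|$, and $x^+=x-\tau g$ with $\tau$ as in (1). Then $K\le C(1+\|x\|)^{r-1}$, and*

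$$\|x^+\|^2-\|x\|^2\le2\alpha F,\tag{3}$$

$$\|x^+\|^2-\|x\|^2\le C\alpha-c\,f_i(x)\min\big\{\alpha,K^{-\frac{r-2}{r-1}}\big\}.\tag{4}$$

*Proof.* For $K>0$, the subgradient inequality at $x+(1+\|x\|)g/K$ gives the bound on $K$. At $sg/K$, it gives

$$\langle g,x\rangle\ge f_i(x)+sK-\max_{\|y\|\le s}f_i(y)\qquad(s\ge0),\tag{5}$$

which also holds for $K=0$. Taking $s=0$, or $s$ a small multiple of $K^{1/(r-1)}$, we get

$$\langle g,x\rangle\ge f_i(x)-F,\qquad\langle g,x\rangle\ge f_i(x)+cK^{\frac r{r-1}}-C.\tag{6}$$

Now $\|x^+\|^2-\|x\|^2=-\tau(2\langle g,x\rangle-\tau K^2)$ and $\tau K^2\le2f_i(x)$. The first inequality in (6) gives (3).

If $\alpha K^2\le f_i(x)$, then $\tau\ge\alpha/2$ and $\tau K^2\le f_i(x)$, so the increment is at most $2\alpha F-\alpha f_i(x)/2$. Otherwise $\tau\ge f_i(x)/(2K^2)$, and the second inequality in (6) gives (4). ∎

**Theorem 3.2 (Upper bounds).** *Consider SPS or NGN on a problem of growth $r$.*

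*(a) If $2\le r<3$, then for all $\alpha\ge1$ and $T\ge1$,*
$$\frac1T\sum_{t=1}^T\mathbb Ef(x_t)\le C\alpha^{1/(3-r)}.$$
*The same bound therefore holds for $S(\alpha)$ and for $\frac1T\sum_{t\le T}\Delta_t$.*

*(b) If $r\le3$, then $\sup_t\mathbb Ef(x_t)<\infty$ for every $\alpha>0$.*

The proof is in Appendix A.2.

### 3.2 A Family of Counterexamples

Write $x=(u,v)\in\mathbb R^2$. Fix $r>2$, $\varepsilon\in(0,\frac1{10}]$ and an integer $n\ge3/\varepsilon$, and put $\theta=\varepsilon/2$. Define

$$b_j=2^j,\qquad a_j=b_j^{-\varepsilon},\qquad\ell_j(x)=v-a_ju-b_j\qquad(j\ge j_0),$$

where $j_0$ is so large that $a:=a_{j_0}\le1/n$. We use two profiles $\omega_j$, both vanishing on $(-\infty,0]$:

- **Problem A:** $\omega_j'(s)=\min\{1,s_+/b_j^\kappa\}^{q-1}$, with $q=8$ and $\kappa=-1+5\varepsilon$.
- **Problem B:** $\omega_j'(s)=(s_+/b_j^\kappa)^{q-1}$, with $q=1+\varepsilon$ and $\kappa=1$.

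In both cases, let

$$W(x)=\sum_{j\ge j_0}b_j^{r-1}\omega_j(\ell_j(x)),\qquad H(u)=\int_0^u\min\{1,z_+\}\,dz,\qquad p(v)=\int_v^\infty\frac{\varepsilon\,dz}{\max\{1,z\}^{1+\varepsilon}}.$$

The losses are

$$\boxed{f_1(x)=H(u)+W(x),\qquad f_2(x)=\dots=f_n(x)=p(v).}$$

We call a step on $f_1$ a *wall step* and any other step a *lift*. The wall is the graph of $\phi(u)=\min_j(a_ju+b_j)$. The *depth* of $x$ in the wall is

$$\rho(x)=v-\phi(u)=\max_j\ell_j(x).$$

**Illustration.** The following heuristic ignores $\varepsilon$. The wall rises almost linearly, and $W$ has slope about $v^{r-1}$ there. A lift raises $v$ by about $\alpha/v$, which raises $W$ to about $\alpha v^{r-2}$. Suppose this exceeds $H(u)\approx v$. Then a Polyak step only undoes part of the lift, along the normal of the wall, and so slides outward. The restoring force $H'$ is multiplied by a tiny step size and has no effect. This continues while $\alpha v^{r-2}\gg v$: forever if $r>3$, and up to $v\approx\alpha^{1/(3-r)}$ if $r<3$. SGD instead bounces off the wall and feels the full restoring force.

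The next three lemmas are proved in Appendix A.2. We write $W_u,W_v$ for partial derivatives and set $\gamma=r-1-\kappa(q-1)>0$.

**Lemma 3.3.** *In both problems the losses are convex and $C^1$, with infimum zero and growth $r$, and $f$ is coercive. Moreover:*

*(i) $0\le W_v\le C(v+u_-)_+^{r-1}$ and $0\le-W_u\le aW_v$.*

*(ii) If $\rho(x)\ge0$, then $u_+\le Cv_+^{1+\varepsilon}$.*

*(iii) If $v\ge2$, $u\ge-v$ and $0<s\le\min\{\rho(x),1,v^\kappa\}$, then $W(x)\ge cv^\gamma s^q$. In Problem A we also have $W_v\le CW(x)/s$.*

Call $x$ *steep* if $v\ge v_0$, $u\ge-v$ and $W(x)\ge v^{1+2\varepsilon}$. Here $v_0$ is a large constant that depends only on the problem.

**Lemma 3.4 (Wall steps).** *Let SPS or NGN take a wall step from a steep point $x$ to $x^+=(u^+,v-h)$. Then $W_v(x)\ge v^{2\varepsilon}/2$, and:*

*(i) $u^+-u\ge v^{-\varepsilon}h/4$ and $\rho(x^+)\le\rho(x)-h$.*

*(ii) $\rho(x^+)\ge\theta\rho(x)$ holds in Problem A if $\rho(x)\le(2v)^\kappa$, and in Problem B if the method is SPS.*

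*(iii) In Problem A, $h\ge c\min\{\alpha v^{2\varepsilon},s\}$ for every $s$ as in Lemma 3.3(iii).*

By (1), a lift of SPS or NGN leaves $u$ unchanged and raises both $v$ and $\rho$ by an amount $l$ with

$$\tfrac12\min\big\{1,\alpha\varepsilon\max\{1,v\}^{-1-\varepsilon}\big\}\le l\le\alpha\varepsilon\max\{1,v\}^{-1-\varepsilon}.\tag{7}$$

The last lemma shows that wall steps cannot cancel the lifts.

**Lemma 3.5 (Lifts accumulate).** *Suppose that all wall steps before time $t$ start at steep points with $v\le N$, where $N\ge1$, and that $\rho(x_t)\ge0$. Then the sum $L_t$ of all lifts before time $t$ satisfies*
$$L_t\le CN^\varepsilon\big(1+(v_t)_+\big)^{1+\varepsilon}.$$

## 4 Model Choices

We now run each method on these problems. The proofs are in Appendix A.3.

### 4.1 Linear Model (SGD)

**Theorem 4.1.** *On Problems A and B, for every starting point, every $\alpha>0$ and every $t$,*
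$$\boxed{\Delta_t^{\rm SGD}\le C\alpha(1+\alpha)^{2r-2}.}$$
*By (2), $\mathbb Ef(\bar x_T)-f_\star\le\frac{D^2}{2\alpha T}+C\alpha(1+\alpha)^{2r-2}$ for all $T$.*

### 4.2 Truncated and Square-Root Models (SPS and NGN)

**Theorem 4.2 (Divergence).** *Let $r>3$. There are $\varepsilon$ and $n$ such that the following holds on Problem A. For SPS and for NGN, for every $\alpha>0$ and every $x_1\in\mathbb R^2$,*
$$\boxed{f(x_t)\to\infty\ \text{ almost surely},\qquad\mathbb Ef(\bar x_T)\to\infty,\qquad\Delta_t\to\infty.}$$

> **Takeaway:** On one convex problem, SGD is stable for every constant step size, and SPS and NGN are stable for none. By Theorem 3.2(b), growth beyond cubic is necessary for this.

**Theorem 4.3 (Sharp exponent).** *Let $2<r<3$ and $\nu'<1/(3-r)$. There are $\varepsilon$ and $n$ such that the following holds for SPS on Problem B with $x_1=0$. For every sufficiently large $\alpha$, there is a horizon $T\le2\alpha^{2/(3-r)-1}$ with*
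$$\boxed{\mathbb Ef(\bar x_T)-f_\star\ge\alpha^{\nu'}\qquad\text{and}\qquad\frac1T\sum_{t=1}^T\Delta_t\ge\alpha^{\nu'}.}$$

The problem does not depend on $\alpha$. By Theorem 4.1, SGD has $S(\alpha)=O(\alpha^5)$ on it.

> **Takeaway:** At a fixed point, the index of SPS saturates in $\alpha$. Along the trajectory it can grow like any prescribed power of $\alpha$, even with less than cubic growth.

### 4.3 Exact Model (SPP)

SPP sets $x_{t+1}=\operatorname{argmin}_yf_{i_t}(y)+\frac1{2\alpha}\|y-x_t\|^2$. With exact lower bounds, the upper bounds of SGT on the indices of SPP and SPS agree up to a factor of two. The two methods nevertheless behave very differently.

**Proposition 4.4.** *On every problem of growth $r$, SPP satisfies $\sup_t\mathbb Ef(x_t)\le C\alpha^{r/2}$ for all $\alpha\ge1$.*

### 4.4 Leaky Truncated Model

SPS fails in our examples because its steps are too short. Let $m(y)=f_t+\langle g_t,y-x_t\rangle$, and replace the truncated model $\max\{m,0\}$ by $\max\{m,\vartheta m\}$, where $\vartheta=\min\{1,1/(\alpha\|g_t\|)\}$. This convex model lies between the linear and the truncated one. Hence its index lies between those of SPS and SGD. Minimizing the regularized model gives

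$$\tau_t=\min\big\{\alpha,\ \max\{f_t/\|g_t\|^2,\ 1/\|g_t\|\}\big\}.\tag{8}$$

The ingredients are not new. The second term in the maximum is gradient clipping, whose stabilizing effect is studied by Mai and Johansson (2021). Orvieto et al. (2022) also bound a Polyak step size from below.

**Proposition 4.5.** *On every problem of polynomial growth, rule (8) satisfies $\sup_t\mathbb Ef(x_t)<\infty$ for every $\alpha>0$.*

### 4.5 Summary

The table shows the worst behavior of $S(\alpha)$ for large $\alpha$ on a fixed problem of growth $r$. The last row refers to our examples only.

| Method | $2<r<3$ | $r=3$ | $r>3$ |
|---|---|---|---|
| SPS | exponent exactly $1/(3-r)$ | finite | infinite for all $\alpha$ |
| NGN | $O(\alpha^{1/(3-r)})$ | finite | infinite for all $\alpha$ |
| SPP | $O(\alpha^{r/2})$ | $O(\alpha^{3/2})$ | $O(\alpha^{r/2})$ |
| Rule (8) | finite | finite | finite |
| SGD on Problems A, B | $O(\alpha^{2r-1})$ | $O(\alpha^5)$ | $O(\alpha^{2r-1})$ |

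## 5 Conclusion

Comparing stability indices at a common iterate does not yield a comparison of trajectories, even on convex problems. For SPS, the growth of the losses determines the worst-case sensitivity between quadratic and cubic growth, and the exponent blows up at $r=3$. Beyond that point SPS and NGN can diverge at every constant step size while SGD remains stable. Two questions remain: the exact exponent of NGN for $r<3$, and whether Theorem 4.3 persists as $T\to\infty$ for fixed $\alpha$.

## A Auxiliary Lemmas and Missing Proofs

### A.1 A Drift Lemma

The following is a standard exponential drift argument (Hajek, 1982).

**Lemma A.1.** *Let $(V_t)$ be adapted, with $V_1\le R^2$ and increments at most $b>0$. Suppose that whenever $V_t\ge R^2$, the next increment is at most $-5nb$ with conditional probability at least $1/n$. Then, for all $t$,*
$$\mathbb E\exp\Big(\frac{V_t-R^2}{2nb}\Big)\le8n.$$

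*Proof.* Let $Z_t=\exp((V_t-R^2)/(2nb))$. If $V_t<R^2$, then $Z_{t+1}\le2$. Otherwise the conditional mean of $Z_{t+1}/Z_t$ is at most
$$(1-\tfrac1n)e^{1/(2n)}+\tfrac1ne^{-5/2}\le1-\tfrac3{8n}+\tfrac1{8n}.$$
Hence $\mathbb EZ_{t+1}\le(1-\frac1{4n})\mathbb EZ_t+2$, and the claim follows by induction. ∎

We apply the lemma to $V_t=\|x_t\|^2$, with $x_\star=0$. A *largest loss* at $x$ is an index $i$ that maximizes $f_i(x)$. It satisfies $f_i(x)\ge c\|x\|-C$ and is drawn with probability $1/n$.

### A.2 Proofs for Section 3

**Proof of Theorem 3.2.** Put $b=(2F+1)\alpha$. By (3), the increments of $V_t$ are at most $b$.

(a) For $\alpha\ge1$, Lemma 3.1 gives
$$\|x^+\|^2-\|x\|^2\le C\alpha-cf_i(x)(1+\|x\|)^{2-r}.\tag{9}$$
Let $R=C_0\alpha^{1/(3-r)}$ with $C_0\ge\max\{1,D\}$ large. When $\|x\|\ge R$, a largest loss makes the right side at most $-5nb$. By Lemma A.1, all moments of $Z_t=(\|x_t\|^2-R^2)_+/\alpha$ are bounded uniformly in $t$ and $\alpha$.

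If $\|x_t\|>2R$, then $Z_t\ge3R^2/\alpha\ge\alpha$, and so $\|x_t\|^2\le\frac43\alpha Z_t\le\frac43Z_t^2$. This event therefore contributes at most $C$ to $\mathbb Ef(x_t)$. For the complementary event, take expectations in (9) and sum:
$$\frac1T\sum_{t=1}^T\mathbb E\big[f(x_t)\mathbf 1\{\|x_t\|\le2R\}\big]\le C(\alpha+D^2)(1+2R)^{r-2}\le C\alpha^{1/(3-r)}.$$
The remaining claims follow from Jensen's inequality and $\delta_t\le f_t$.

(b) We may take $r=3$. Fix $\alpha$, and let constants depend on it. By (4) and Lemma A.1, it suffices to show that $f_i(x)\min\{\alpha,K^{-1/2}\}\to\infty$ for a largest loss as $\|x\|\to\infty$.

Suppose this fails along a sequence $x^k$, with a fixed index $i$, subgradients $g^k$ of norm $K_k$, and $R_k=\|x^k\|\to\infty$. Since $f_i(x^k)\ge cR_k$ and $K_k\le CR_k^2$, it follows that $f_i(x^k)\le CR_k$ and $K_k\ge cR_k^2$ for large $k$. Then (6) gives $\langle g^k,x^k\rangle\ge cR_k^3$.

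Pass to a subsequence with $x^k/R_k\to e$. For fixed $s>0$ and large $k$, convexity gives $f_i(sx^k/R_k)\le F+Cs$. Hence $f_i(se)\le F+Cs$ for all $s>0$. But the subgradient inequality gives
$$f_i(2R_ke)\ge\langle g^k,x^k\rangle-2K_k\|R_ke-x^k\|\ge cR_k^3-o(R_k^3),$$
a contradiction. ∎

**Proof of Lemma 3.3.** Call $j$ *active* at $x$ if $\ell_j(x)>0$. An active index satisfies $b_j<v+u_-$ and $\ell_j(x)\le v+u_-$. Thus the sum defining $W$ is locally finite, and $W$ is convex and $C^1$. We have
$$W_v=\sum_jb_j^{r-1}\omega_j'(\ell_j),\qquad-W_u=\sum_ja_jb_j^{r-1}\omega_j'(\ell_j).\tag{10}$$
Summing a geometric series gives (i). Since $\omega_j(s)\le s\,\omega_j'(s)$, we also have $W\le\rho W_v$, which gives growth $r$.

The infima are zero because $f_1(0)=0$ and $p(v)\to0$ as $v\to\infty$. Along every ray, $u\to\infty$, or $v\to-\infty$, or $\ell_{j_0}\to\infty$. So the convex function $f$ is coercive.

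If $j$ attains the minimum in $\phi(u)$, comparing it with $j+1$ gives $a_j(1-2^{-\varepsilon})u\le b_j$. Therefore
$$\phi(u)\le Cb_j\qquad\text{and}\qquad u\le Cb_j^{1+\varepsilon}.$$
For $u\ge0$ we also have $b_j\le\phi(u)$. This proves (ii), and shows that the continuous increasing function $\phi$ is unbounded.

For (iii), choose $u'\ge u$ with $\phi(u')=v-s$, and let $j$ attain this minimum. Then $\ell_j(x)\ge s$ and $cv\le b_j\le2v$. In Problem A, $s/2\le b_j^\kappa$, and in Problem B the profile is a pure power. In both cases
$$W(x)\ge b_j^{r-1}\omega_j(s/2)\ge cv^\gamma s^q.$$

In Problem A, split the first sum in (10). Since $z\,\omega_j'(z)\le q\,\omega_j(z)$, the terms with $\ell_j\ge s$ contribute at most $qW/s$. The other terms contribute at most $\sum_{b_j\le2v}b_j^\gamma s^{q-1}\le Cv^\gamma s^{q-1}\le CW/s$. ∎

**Proof of Lemma 3.4.** At a steep point, $0<\rho\le2v$, and every active index has $b_j\le2v$. Hence
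$$W_v\ge W/\rho\ge v^{2\varepsilon}/2,\qquad-W_u\ge(2v)^{-\varepsilon}W_v\ge2,$$
where the last inequality holds for $v_0$ large. By Lemma 3.3(ii), $f_1\le(1+Cv^{-\varepsilon})W$.

We have $h=\tau W_v$ and $u^+-u=\tau(-W_u-H')$ with $0\le H'\le1$. Thus $v^{-\varepsilon}h/4\le u^+-u\le ah$. Every $\ell_j$ therefore decreases by an amount between $h$ and $(1+a^2)h$. This proves (i).

In the situations of (ii), all active terms are in the pure-power range, so $W\le\rho W_v/q$. With $M=1$ for SPS and $M=2$ for NGN,
$$(1+a^2)h\le(1+a^2)\frac{Mf_1}{W_v}\le\frac Mq(1+a^2)(1+Cv^{-\varepsilon})\rho .$$
Since $a^2\le\varepsilon/10$, for large $v_0$ this is at most $\rho/2$ in Problem A. For SPS in Problem B it is at most $(1-\varepsilon/2)\rho$. This proves (ii).

Finally, $\|\nabla f_1\|^2\le2W_v^2$, so (1) gives $h\ge\frac12\min\{\alpha W_v,W/(2W_v)\}$. Now (iii) follows from Lemma 3.3(iii). ∎

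**Proof of Lemma 3.5.** The wall steps lower $v$ by $L_t-(v_t-v_1)$ in total. By Lemma 3.4(i), this total is at most $4N^\varepsilon(u_t-u_1)$. Bound $u_t$ by Lemma 3.3(ii). ∎

### A.3 Proofs for Section 4

Throughout, $\rho_t=\rho(x_t)$.

**Proof of Theorem 4.1.** A step of SGD lowers $u$ by at most $\alpha H'(u)$, and $H'=0$ on $(-\infty,0]$. Hence $u_t\ge\min\{u_1,-\alpha\}$.

Consider $Y=u+av$. A lift raises $Y$ by at most $a\varepsilon\alpha\le\alpha/(10n)$. By (10), a wall step changes $Y$ by
$$-\alpha\Big(H'(u)+\sum_j(a-a_j)b_j^{r-1}\omega_j'(\ell_j)\Big)\le0.$$
Fix $j_1$ with $(a-a_{j_1})b_{j_1}^{r-1}\ge1$, and let $Y_0=1+a(1+2b_{j_1})$. Suppose $Y\ge Y_0$. Either $u\ge1$ and $H'(u)=1$, or $\ell_{j_1}\ge b_{j_1}$ and $\omega_{j_1}'(\ell_{j_1})\ge1$. In both cases a wall step lowers $Y$ by at least $\alpha$.

Let $\lambda=1/(1+\alpha)$. On $[0,1]$ we have $e^{-z}\le1-z/2$ and $e^z\le1+2z$. So the conditional mean of $e^{\lambda(Y_{t+1}-Y_t)}$ is at most $1-\frac{\lambda\alpha}{4n}$ if $Y_t\ge Y_0$, and at most $1+\frac{\lambda\alpha}{5n}$ otherwise. Therefore
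$$\mathbb Ee^{\lambda Y_{t+1}}\le\Big(1-\frac{\lambda\alpha}{4n}\Big)\mathbb Ee^{\lambda Y_t}+\frac{\lambda\alpha}{2n}e^{\lambda Y_0}.$$
By induction, $\mathbb Ee^{\lambda Y_t}\le\max\{e^{\lambda Y_1},2e^{\lambda Y_0}\}\le C$.

Since $v_+\le(Y_++u_-)/a$, Lemma 3.3(i) now gives $\mathbb E\|g_t\|^2\le C(1+\alpha)^{2r-2}$. ∎

**Proof of Theorem 4.2.** Choose $\varepsilon$ so small that
$$\gamma-8\,\frac{1+3\varepsilon}{1-3\varepsilon}>1+2\varepsilon.\tag{11}$$
This is possible because the left side tends to $r-2>1$ as $\varepsilon\to0$. Take $n\ge\theta^{-4/\varepsilon}$. In this proof constants may depend on $\alpha$. Put
$$N_t=\sqrt t,\qquad\zeta_t=N_t^{-1+4\varepsilon},\qquad m_t=\Big\lfloor\frac{\varepsilon\log N_t}{\log(1/\theta)}\Big\rfloor.$$
By (3), $\|x_t\|\le CN_t$. By (7), every lift before time $t$ is at least $cN_t^{-1-\varepsilon}$. Let $t_1$ be a sufficiently large constant.

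*Step 1: consequences of a good history.* Call the history before time $t\ge t_1$ *good* if all its wall steps start at steep points and no run of consecutive wall steps is longer than $m_t$. Such a history contains at least $ct/\log t$ lifts, so $L_t\ge cN_t^{1-\varepsilon}/\log t$. Since $\frac{1-2\varepsilon}{1+\varepsilon}>1-3\varepsilon$, Lemma 3.5 gives, for a good history:

**(G1)** If $\rho_t\ge0$, then $v_t\ge N_t^{1-3\varepsilon}$.

A lift has size at most $\alpha\varepsilon$. So (G1) and (7) give:

**(G2)** If step $t-1$ is a lift and $\rho_t\ge0$, then that lift has size at most $CN_t^{-1+3\varepsilon}$.

Also $u_t\ge u_1$ by Lemma 3.4(i). Lemma 3.3(iii) with $s=N_t^{-1-3\varepsilon}\ge v_t^{-(1+3\varepsilon)/(1-3\varepsilon)}$, together with (11), shows that $x_t$ is steep whenever $\rho_t\ge N_t^{-1-3\varepsilon}$. Finally $\zeta_t\le(2v_t)^\kappa$ in that case, because $v_t\le CN_t$. Lemma 3.4 therefore gives a constant $c_0\in(0,\frac12]$ with:

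**(G3)** If $\rho_t\ge N_t^{-1-3\varepsilon}$, then $x_t$ is steep, and a wall step gives $\rho_{t+1}\le\rho_t-c_0\min\{\rho_t,\zeta_t\}$. If in addition $\rho_t\le\zeta_t$, it gives $\rho_{t+1}\ge\theta\rho_t$.

*Step 2: reaching the wall.* We prescribe a finite sequence of samples in three phases.

1. Use lifts until time $t_1$.
2. While $\rho_t>\zeta_t/2$, use one wall step followed by one lift.
3. If $\rho_t<0$, use lifts until $\rho_t\ge0$.

By (G3), the history stays good. By (G2) and (G3), each round of phase 2 either ends with $\rho<0$ or lowers $\rho$ by at least $c_0\zeta_t/4$. Since $\sum_t\zeta_t=\infty$, phase 2 ends. Phase 3 ends because $\sum_tN_t^{-1-\varepsilon}=\infty$.

By (G2), we arrive at a time $t_0\ge t_1$ with $0\le\rho_{t_0}\le\zeta_{t_0}/2$. Since $|\rho_t|\le CN_t$, the time $t_0$ is bounded uniformly over any bounded set of starting points.

*Step 3: staying on the wall.* Let $E$ be the event that the samples follow this sequence, that step $t_0$ is a lift, and that the following holds among the steps from $t_0$ on. For every $t$, a run of wall steps ending at $t$ has length at most $m_t$, and a run of lifts ending at $t$ has length at most $N_t^{\varepsilon/2}$.

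The run conditions fail at time $t$ with probability at most
$$n^{-m_t-1}+(1-1/n)^{N_t^{\varepsilon/2}}\le t^{-2}+(1-1/n)^{t^{\varepsilon/4}}.$$
For large $t_1$, the sum over $t\ge t_1$ is at most $1/4$. Hence $\mathbb P(E)\ge n^{-t_0}/4$.

We claim that on $E$,
$$N_t^{-1-3\varepsilon}\le\rho_t\le\zeta_t\qquad\text{for all }t>t_0.\tag{12}$$
Assume this at all earlier times after $t_0$. By (G3), the history before $t$ is good.

For the lower bound, the last lift before $t$ started at non-negative depth and was followed by at most $m_t$ wall steps. By (G3),
$$\rho_t\ge\theta^{m_t}cN_t^{-1-\varepsilon}\ge cN_t^{-1-2\varepsilon}\ge N_t^{-1-3\varepsilon}.$$

For the upper bound, let $k\in[t_0,t]$ be the earliest time such that steps $k,\dots,t-1$ are all lifts. Either $k=t_0$, or step $k-1$ is a wall step. In both cases $\rho_k\le(1-c_0)\zeta_{k-1}$. Since $t-k\le N_t^{\varepsilon/2}$, (G2) gives
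$$\rho_t\le(1-c_0)\zeta_{k-1}+CN_t^{\varepsilon/2}N_k^{-1+3\varepsilon}\le(1-c_0+o(1))\,\zeta_t\le\zeta_t.$$
This proves (12).

*Step 4: conclusion.* On $E$, all iterates after $t_0$ are steep and satisfy $v_t\ge N_t^{1-3\varepsilon}$. Hence $\|\bar x_T\|\to\infty$ on $E$, and Fatou's lemma gives $\mathbb Ef(\bar x_T)\to\infty$.

For $t>t_0$, the event that $x_t$ is steep with $v_t\ge N_t^{1-3\varepsilon}$ has probability at least $\mathbb P(E)$ and is independent of $i_t$. On this event, a wall step has
$$\delta_t\ge\tfrac14\min\{\alpha\|g_t\|^2,f_t\}\ge cv_t^{4\varepsilon}.$$
Thus $\Delta_t\to\infty$.

Finally, let $\mathcal D=\{\|x_t\|\to\infty\}$. The iterates form a time-homogeneous Markov chain. We have shown that the probability of $\mathcal D$ is bounded away from zero on every bounded set of starting points. Outside $\mathcal D$, the chain returns to some bounded set infinitely often, so $\mathbb P(\mathcal D\mid x_1,\dots,x_t)$ does not tend to zero. By Lévy's zero-one law, $\mathbb P(\mathcal D)=1$. Coercivity gives $f(x_t)\to\infty$ almost surely. ∎

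**Proof of Theorem 4.3.** Let $\nu=1/(3-r)>1$ and fix $\mu$ with $\max\{1,\nu'\}<\mu<\nu$. Choose $\varepsilon\le1/(10\nu)$ so small that $\mu(1-3\varepsilon)-\varepsilon>\nu'$ and
$$\gamma+(1+\varepsilon)\big(\tfrac1\mu-1-5\varepsilon\big)>1+2\varepsilon.\tag{13}$$
This is possible because the left side of (13) tends to $r-2+1/\mu>1$. Take $n\ge\theta^{-2\nu/\varepsilon}$. For large $\alpha$, put
$$N=\alpha^\mu,\qquad T=\lceil N^2/\alpha\rceil,\qquad m=\Big\lfloor\frac{\varepsilon\log\alpha}{\log(1/\theta)}\Big\rfloor,\qquad k_0=\lceil\log_2\alpha\rceil+1.$$
By (3), $\|x_t\|\le CN$ for $t\le T$.

Let $E$ be the event that the first $k_0$ steps are lifts and that no run of wall steps up to time $T$ is longer than $m$. Since $Tn^{-m-1}\le T\alpha^{-2\nu}\le1/2$ and $n\ge3/\varepsilon$,
$$\mathbb P(E)\ge\tfrac12(1-1/n)^{k_0}\ge c\alpha^{-\varepsilon}.$$
From now on we work on $E$.

*Step 1: the first lifts.* The first lift brings $v$ to at least $1$. For $v\ge1$, an SPS lift has size $\min\{\alpha\varepsilon v^{-1-\varepsilon},v/\varepsilon\}$. It therefore at least doubles $v$ while $v^{2+\varepsilon}\le\alpha\varepsilon$. Hence $v_{k_0+1}\ge\alpha^{0.45}$ and $\rho_{k_0+1}\ge1$.

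*Step 2: all $x_t$ with $k_0<t\le T$ are steep.* Assume this at all earlier times after $k_0$. By Lemma 3.4, $u_t\ge0$ and $\rho_t>0$. Since $L_t\ge\alpha^{0.45}$ and $N^\varepsilon\le\alpha^{0.1}$, Lemma 3.5 gives $v_t\ge\alpha^{1/4}$.

Let $k$ be the time of the last lift before $t$. By Lemma 3.4(ii),
$$\rho_t\ge\theta^m\rho_{k+1}\ge\alpha^{-\varepsilon}\rho_{k+1}.$$
Suppose $\rho_{k+1}<1$. Then $k>k_0$, so $\rho_k>0$. By Lemma 3.4(i), the subsequent wall steps lower $v$ by less than $1$, so $v_k\le v_t+1$. Now (7) bounds the lift at time $k$, and hence $\rho_{k+1}$, from below. Whether or not $\rho_{k+1}<1$, we obtain
$$\rho_t\ge c\,\alpha^{-\varepsilon}\min\{1,\alpha v_t^{-1-\varepsilon}\}\ge c\,v_t^{1/\mu-1-5\varepsilon},$$
where we used $cv_t^{1/\mu}\le\alpha\le v_t^4$. Lemma 3.3(iii) and (13) give $W(x_t)\ge v_t^{1+2\varepsilon}$ for large $\alpha$. So $x_t$ is steep.

*Step 3: conclusion.* Let $T/2\le t\le T$. There are at least $cT/\log\alpha$ lifts before time $t$. By (7) and $N\ge\alpha$, each has size at least $c\alpha N^{-1-\varepsilon}$. Thus $L_t\ge cN^{1-\varepsilon}/\log\alpha$, and Lemma 3.5 gives $v_t\ge N^{1-3\varepsilon}$.

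All $v_t$ with $t\le T$ are non-negative, so $\|\bar x_T\|\ge N^{1-3\varepsilon}/2$ on $E$. By coercivity,
$$\mathbb Ef(\bar x_T)-f_\star\ge c\,\alpha^{\mu(1-3\varepsilon)-\varepsilon}.$$
This exponent is positive and exceeds $\nu'$. Together with (2), this proves both claims for large $\alpha$. ∎

**Proof of Proposition 4.4.** Let $x_\star=0$. Let $y_i$ be the proximal point of $f_i$ at $x$, and put $e_i=f_i(y_i)+\|y_i-x\|^2/(2\alpha)$. Strong convexity of the proximal subproblem gives
$$\|y_i\|^2\le\|x\|^2-2\alpha(e_i-F).$$
So the increments of $\|x_t\|^2$ are at most $b=(2F+1)\alpha$. Fix $\Lambda\ge F+5n(2F+1)/2$ that also bounds every $f_i$ on the unit ball. If some $e_i\ge\Lambda$, that sample gives an increment of at most $-5nb$.

Otherwise $\|y_i-x\|\le s:=\sqrt{2\alpha\Lambda}$ and $f_i(y_i)\le\Lambda$ for all $i$. The point $x/(1+s)$ is a convex combination of $y_i$ and the point $(x-y_i)/s$ of the unit ball. Hence $f(x/(1+s))\le\Lambda$, and coercivity gives $\|x\|\le C\sqrt\alpha$.

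Lemma A.1 therefore applies with $R=C\sqrt\alpha$, and gives $\mathbb E\|x_t\|^r\le C\alpha^{r/2}$. ∎

**Proof of Proposition 4.5.** Let $x_\star=0$ and $K=\|g\|$. Rule (8) satisfies $\tau^2K^2\le\tau f_i(x)+1$ and $\tau(1+K)\ge\min\{\alpha,1\}$. By the first inequality in (6),
$$\|x^+\|^2-\|x\|^2\le1+\alpha F-\tau\langle g,x\rangle\le1+2\alpha F.$$
Fix any $s>0$. For a largest loss and $\|x\|$ large enough, (5) gives $\langle g,x\rangle\ge s(1+K)$, and so $\tau\langle g,x\rangle\ge s\min\{\alpha,1\}$. Taking $s$ large, Lemma A.1 applies with $b=1+2\alpha F$. It bounds all moments of $\|x_t\|$ uniformly in $t$. ∎
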